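# DOES THE CONDITIONAL SCALING THEOREM FOR SPIKING LLMS NEED A MAXIMAL INEQUALITY?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem gives a condition on the time window $T$ and the threshold number $m$ under which a multi-threshold spiking language model keeps its scaling law when it fires online. It assumes a power law for the representation error, an additive unevenness error, and conditionally sub-Gaussian input whose mean lies strictly inside the firing range. Its substance is a $T^{-2}$ bound on unevenness, originally argued through two reflected random walks and an appeal to supermartingale maximal inequalities. We prove the full theorem, in the same model, by one scalar induction. The key fact is that moving $x$ towards zero by $\varepsilon$ multiplies $\cosh(\lambda x)-1$ by at most $e^{-\lambda\varepsilon}$, with no boundary term. The proof needs no maximal inequality, auxiliary walk, or independence assumption. It also gives explicit constants and improves the noise term by a factor that is exponentially small for weak noise.

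## 1 INTRODUCTION

Scaling laws describe how the loss of a large language model (LLM) varies with its size (Kaplan et al., 2020). Anonymous (2026), hereafter *the source paper*, asks whether the error of converting an LLM into a spiking network obeys such a law. It distinguishes two ways of running a multi-threshold (MTH) neuron with $m$ thresholds of each sign for $T$ steps.

**Accumulate-then-fire (ATF).** The neuron sees its total input before it responds, so it only clips and rounds. For a network of size $N$, the resulting representation error $E_{\rm rep}$ is modelled as a power law.

**Online charge-and-fire (OCF).** The neuron responds at every step, and a late burst of input can leave charge on the membrane. The mean-square difference between the two decoded outputs is the unevenness error $E_{\rm uneven}$. The error model is

$$E_{\rm rep}=CN^{\beta}(mT)^{-\alpha},\qquad E_{\rm OCF}=E_{\rm rep}+E_{\rm uneven}. \tag{1}$$

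Theorem 3.1 of the source paper gives a condition on $(T,m)$ under which $E_{\rm OCF}\le(1+\eta)E_{\rm rep}$. It follows by rearrangement from the estimate

$$E_{\rm uneven}=O\!\left(\Big(\frac{\sigma^4}{\varepsilon^2}+\frac{R^2}{m^2}\Big)T^{-2}\right),$$

where $R$ is the largest discharge per step, $\sigma$ is the sub-Gaussian noise level, and $\varepsilon>0$ is the margin between $R$ and the absolute mean input. The difficulty lies in this estimate, and we prove it from the neuron dynamics.

Our contributions are:

- A short induction that bounds the second moment of the membrane backlog under conditionally sub-Gaussian noise. It treats both signs together and is uniform in time.
- A deterministic comparison of the two outputs, which removes any need to analyze the ATF residual.
- A self-contained proof of the theorem under model (1), with the constant $K=8$ for the usual rounding rules.

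## 2 RELATED WORK

**Unevenness in ANN-to-SNN conversion.** Writing conversion error as a terminal membrane potential divided by $T$ is standard (Rueckauer et al., 2017). The same telescoping identity underlies sigma-delta quantization (Daubechies & DeVore, 2003), and we use it too. Unevenness and residual potentials are studied by Bu et al. (2022), Hao et al. (2023), and Chen et al. (2026). Huang et al. (2024) use MTH neurons to convert transformers.

**The original argument.** The closest work is Appendix D.3 of the source paper, the only earlier argument for the theorem that we know. We take from it the model, the split of the membrane into backlog and rounding residue, and the choice $\lambda=\varepsilon/\sigma^2$. That argument dominates the backlog by two walks of the form $H_t=(H_{t-1}\pm\xi_t-\varepsilon)_+$ (Lindley, 1952). It then attributes the bound $\mathbb E H_t^2=O(\sigma^4/\varepsilon^2)$, its Eq. 74, to maximal inequalities without giving details.

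For i.i.d. noise, this step follows from time reversal and the martingale bound of Kingman (1964). Under the conditional hypothesis it needs more care. The variable $H_t$ is a maximum of sums that *end* at $t$, and reading them backwards need not preserve the supermartingale property. Lemma A.1 below proves this bound as a special case.

**Drift and potential functions.** Induction on an exponential moment goes back at least to Hajek (1982). Applied directly here, it gives $\mathbb Ee^{\lambda H_t}\le 1+\rho\,\mathbb Ee^{\lambda H_{t-1}}$ with $\rho=e^{-\varepsilon^2/(2\sigma^2)}$. The added $1$ pays for reflection at zero. It leads to the bound $1/(1-\rho)$, and hence to an extra factor $\log^2(\sigma/\varepsilon)$ in the second moment as $\varepsilon/\sigma\to0$.

Finer exponential estimates are available for queues in steady state (Jhunjhunwala et al., 2023). Pemantle & Rosenthal (1999) obtain time-uniform moments under weaker tail assumptions, using a last-exit decomposition and Burkholder's inequality. The hyperbolic cosine is a classical two-sided potential in balancing games (Spencer, 1977). What our proof adds to these ideas is the observation that subtracting $1$ from the hyperbolic cosine removes the cost of reflection.

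## 3 TWO REGIMES FOR A MULTI-THRESHOLD NEURON

### 3.1 INPUTS AND UNEVENNESS ERROR

We follow the source paper and omit its subscript M. Fix a range $R>0$ and integers $m,T\ge1$, and let $\theta=R/m$ be the threshold spacing. Rounding may leave a residue of size at most $r=\kappa\theta$, where $\kappa\ge1$ is a constant. Write $x_+=\max(x,0)$, and let $[x]_a$ be the point of $[-a,a]$ nearest to $x$.

The input is $I_t=\mu+\xi_t$ with $\varepsilon:=R-|\mu|>0$. The noise is adapted to a filtration $(\mathcal F_t)$ and satisfies

$$\mathbb E\big[e^{\lambda\xi_t}\mid\mathcal F_{t-1}\big]\le e^{\lambda^2\sigma^2/2}\qquad\text{for all }\lambda\in\mathbb R. \tag{2}$$

Define

$$A=\sigma^4/\varepsilon^2,\qquad B=R^2,\qquad \rho=e^{-\varepsilon^2/(2\sigma^2)}<1, \tag{3}$$

with $\rho=0$ if $\sigma=0$.

Both regimes start from the same potential $v_0\in\mathbb R$, so both have total charge $U=v_0+\sum_{t=1}^TI_t$. Let $X$ and $Y$ be the total discharges under OCF and ATF. Up to a common offset, the decoded activations are $X/T$ and $Y/T$. Thus, as in Eq. 80 of the source paper,

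$$E_{\rm uneven}=T^{-2}\,\mathbb E(X-Y)^2. \tag{4}$$

### 3.2 ACCUMULATE-THEN-FIRE: CLIPPING AND ROUNDING

ATF clips $U$ to $[-TR,TR]$ and rounds the result to a multiple of $\theta$. We use only that

$$\big|Y-[U]_{TR}\big|\le r. \tag{5}$$

### 3.3 ONLINE CHARGE-AND-FIRE: THE SCALING CONDITION

OCF applies a measurable firing rule $Q:\mathbb R\to\{0,\pm\theta,\dots,\pm m\theta\}$ at each step:

$$x_t=Q(v_{t-1}+I_t),\qquad v_t=v_{t-1}+I_t-x_t,\qquad X=\sum_{t=1}^Tx_t. \tag{6}$$

The source paper does not fix a rounding convention. It requires only that the discretization residue be $O(R/m)$ (its Eq. 75). We state this requirement precisely: more than $r$ remains on the membrane only when the neuron saturates,

$$u-Q(u)>r\ \Rightarrow\ Q(u)=R,\qquad u-Q(u)<-r\ \Rightarrow\ Q(u)=-R. \tag{7}$$

Rounding down, up, towards zero, or to the nearest level, combined with clipping, satisfies (5) and (7) with $\kappa=1$.

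**Unevenness decays quadratically in the window.** Appendix A shows that, in this setting,

$$E_{\rm uneven}\le\Big(4\rho A+\frac{8\kappa^2B}{m^2}\Big)T^{-2}\le K\Big(A+\frac B{m^2}\Big)T^{-2},\qquad K=8\kappa^2. \tag{8}$$

The second bound is Eq. 14 of the source paper with an explicit constant. The first improves its noise term by the factor $\rho$.

**Theorem 3.1 (Conditional scaling under OCF; Anonymous, 2026).** *Consider the neuron (2)–(7), with $|\mu|<R$ and with $R,\mu,\sigma,\kappa$ independent of $N$. Assume the error model (1) with $C>0$, $0<\alpha<2$, and $\beta>0$. Put $F(m)=Am^\alpha+Bm^{\alpha-2}$ and $\Gamma=K/C$. Let $\eta\in(0,1]$ and $N_{\min}>0$. If*

$$T\ge\left[\frac{\Gamma F(m)}{\eta N_{\min}^\beta}\right]^{\frac1{2-\alpha}}, \tag{9}$$

*then, for every $N\ge N_{\min}$,*

$$E_{\rm rep}\le E_{\rm OCF}\le(1+\eta)E_{\rm rep}. \tag{10}$$

*In particular, $E_{\rm OCF}=\Theta(N^\beta)$ for fixed $(T,m)$. Condition (9) is equivalent to*

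$$m\ge\Big(1+\frac{Am^2}B\Big)^{\frac1{2-\alpha}}\cdot\frac1T\left[\frac{\Gamma B}{\eta N_{\min}^\beta}\right]^{\frac1{2-\alpha}}. \tag{11}$$

**Remark 3.2.** The first factor in (11) tends to $1$ as $Am^2/B\to0$. This gives the source paper's second condition, stated there with $\gtrsim$ for $Am^2\ll B$. For fixed $m$, (10) also gives $E_{\rm OCF}=\Theta(N^\beta T^{-\alpha})$ over all $N\ge N_{\min}$ and all $T$ satisfying (9), which is its Corollary D.1. The theorem remains true with any other $K$ for which the final bound in (8) is valid.

## 4 CONCLUSION

The conditional scaling theorem follows from one pathwise inequality for the membrane, one induction, and the fact that clipping does not increase distances. Its scope is that of the original. The condition on $(T,m)$ is sufficient and is not claimed to be necessary. The representation power law and the addition of a single-neuron error to the network loss, both in (1), remain hypotheses.

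## AI USE STATEMENT

The proof and the text were produced by an AI system. They have not been checked by a proof assistant.

## REPRODUCIBILITY STATEMENT

This paper reports no experiments. The assumptions are stated in Section 3. Appendix A contains the whole proof and invokes no result from the references.

## A PROOF OF THE SCALING THEOREM

### A.1 A MOMENT BOUND FOR SUB-GAUSSIAN INPUTS

**Lemma A.1.** *Assume (2). If $(z_t)$ is adapted, $z_0=0$, and*

$$|z_t|\le\big(|z_{t-1}+\xi_t|-\varepsilon\big)_+\qquad(t\ge1), \tag{12}$$

*then $\mathbb Ez_t^2\le2\rho A$ for all $t$.*

*Proof.* If $\sigma=0$, then $\xi_t=z_t=0$ almost surely. Otherwise set $\lambda=\varepsilon/\sigma^2$, so that $e^{-\lambda\varepsilon}=\rho^2$ and $e^{\lambda^2\sigma^2/2}=\rho^{-1}$. Let

$$\Phi(x)=\cosh(\lambda x)-1=\tfrac12\,e^{\lambda|x|}\big(1-e^{-\lambda|x|}\big)^2 .$$

The squared factor increases with $|x|$ and vanishes at $0$. Hence $\Phi\big((|x|-\varepsilon)_+\big)\le\rho^2\Phi(x)$, and (12) gives $\Phi(z_t)\le\rho^2\Phi(z_{t-1}+\xi_t)$. Applying (2) at $\lambda$ and $-\lambda$ gives

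$$\mathbb E\big[\cosh(\lambda(z_{t-1}+\xi_t))\mid\mathcal F_{t-1}\big]\le\rho^{-1}\cosh(\lambda z_{t-1}).$$

So if $\mathbb E\Phi(z_{t-1})\le\rho$, then

$$\mathbb E\Phi(z_t)\le\rho^2\Big(\frac{1+\rho}{\rho}-1\Big)=\rho .$$

Since $\Phi(z_0)=0$, this bound holds for all $t$. Finally, $x^2\le2\Phi(x)/\lambda^2=2A\,\Phi(x)$. ∎

### A.2 UNEVENNESS AND THE SCALING LAW

**The unevenness bound (8).** Suppose first that $|v_0|\le r$, which includes the usual initializations $0$ and $\theta/2$. Other values are treated in A.3. Define the backlog $z_t=v_t-[v_t]_r$. It is adapted, $z_0=0$, and $|v_t-z_t|\le r$.

If $z_t>0$, then $v_t>r$, so $x_t=R$ by (7), and

$$z_t=(v_{t-1}-r)+\xi_t+(\mu-R)\le z_{t-1}+\xi_t-\varepsilon .$$

If $z_t<0$, then $v_t<-r$, so $x_t=-R$, and

$$-z_t=(-v_{t-1}-r)-\xi_t+(-\mu-R)\le-(z_{t-1}+\xi_t)-\varepsilon . \tag{13}$$

Thus (12) holds, and Lemma A.1 gives $\mathbb Ez_T^2\le2\rho A$.

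Summing (6) gives $U-X=v_T$. Since $X\in[-TR,TR]$, clipping $U$ to this interval cannot increase its distance from $X$. By (5),

$$|X-Y|\le\big|X-[U]_{TR}\big|+r\le|v_T|+r\le|z_T|+2r. \tag{14}$$

Therefore $\mathbb E(X-Y)^2\le2\,\mathbb Ez_T^2+8r^2\le4\rho A+8\kappa^2B/m^2$. Dividing by $T^2$ proves (8). ∎

**Proof of Theorem 3.1.** By (1), (8), and (9), for $N\ge N_{\min}$,

$$0\le\frac{E_{\rm uneven}}{E_{\rm rep}}\le\frac{\Gamma F(m)}{N^\beta T^{2-\alpha}}\le\eta .$$

This is (10). Substituting $F(m)=Bm^{\alpha-2}(1+Am^2/B)$ into (9) and multiplying by $m/T$ gives the equivalent form (11). ∎

### A.3 ARBITRARY INITIAL POTENTIAL

It remains to prove (8) when $|v_0|>r$. The assumptions are symmetric under a change of sign, so let $v_0>r$. Let $\tau$ be the first $t$ with $v_t\le r$, or $\infty$ if there is none. Redefine $z_t=0$ for $t<\tau$, and keep $z_t=v_t-[v_t]_r$ for $t\ge\tau$. This process is adapted and starts at $0$.

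Inequality (12) is trivial for $t<\tau$, and its proof is unchanged for $t>\tau$. At $t=\tau$ we have $z_\tau\le0$. If $z_\tau<0$, the equality in (13) and $v_{\tau-1}>r$ give $-z_\tau\le-\xi_\tau-\varepsilon$. Since $z_{\tau-1}=0$, (12) holds at $\tau$ too, and Lemma A.1 applies.

On $\{\tau\le T\}$, (14) is unchanged. On $\{\tau>T\}$, (7) gives $x_1=\dots=x_T=R$. Then $X=TR$ and $U=X+v_T>TR$, so $[U]_{TR}=X$ and $|X-Y|\le r$. In both cases $|X-Y|\le|z_T|+2r$, and (8) follows as before. ∎
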